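# Zeroth Order Gradient and Hessian Estimators on a Fixed Budget: Optimal Orders and a Threshold at $3n^2/4$ Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately an adaptive, randomized method can estimate the gradient or the Hessian of a very smooth function on $\mathbb R^n$ from $M$ function values. With exact values and granularity $\delta$, the optimal gradient error has order $\delta^{M/n}$ for every $M\ge n$, also when the exponent is fractional. The Hessian obeys the same law asymptotically, with $n(n+1)/2$ in place of $n$.

Under noise of size $\sigma$ the two problems separate. The optimal gradient error has order $\sigma^{q/(q+1)}$ with $q=\lfloor M/n\rfloor$. In particular, the Stiefel estimator of Feng and Wang, which uses $2n$ values, is within a dimension-free factor of every method that uses $2.9n$ values. For the Hessian there is a new regime between forward differences (about $n^2/2$ values, error $\sigma^{1/3}$) and central differences (about $n^2$ values, error $\sigma^{1/2}$). The optimal exponent stays at $1/3$ until $M=3n^2/4+O(n)$. There it jumps to exactly $3/8$, and it keeps this value at least until $4n^2/5$.

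## 1 Introduction

Forward and central differences are the two standard ways to compute derivatives from function values. The second is more accurate and costs twice as much. In high dimension one would like to know whether these costs are necessary, and whether an intermediate budget gives an intermediate accuracy.

Feng and Wang (2022) gave estimators with an adjustable budget. For a uniformly random orthonormal frame $[v_1,\dots,v_k]$ in the Stiefel manifold $\mathrm{St}(n,k)$, their gradient estimator is

$$\widehat\nabla f_k^\delta(0)=\frac{n}{2\delta k}\sum_{i=1}^k\big(f(\delta v_i)-f(-\delta v_i)\big)v_i. \tag{1}$$

It uses $2k$ values, and its variance bound has leading coefficient $n/k-1$. Their Hessian estimator uses $4k^2$ values and has leading coefficient $n^2/k^2-1$. At $k=n$ these coefficients vanish, and both estimators have bias $O(\delta^2)$ and variance $O(\delta^4)$.

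We determine how far such guarantees can be improved for a given number $M$ of evaluations, not counting $f(0)$. We use the root mean square error, which combines bias and variance. Let $N$ be the number of unknowns: $N=n$ for the gradient and $N=n(n+1)/2$ for the Hessian. Our lower bounds cover all adaptive randomized estimators, however many bounded derivatives $f$ has.

**Each Evaluation Buys $1/N$ of an Order**

Suppose that the values are exact and the sample points are $\delta$-separated. We show that every estimator has error $\Omega(\delta^{M/N})$. So $2n$ values cannot give a higher order than (1) attains at $k=n$.

The exponent $M/N$ is attained by sampling along curves, exactly for the gradient and asymptotically in $n$ for the Hessian. For $n/2\le k<n$, the budget of (1) therefore allows mean squared error $O(\delta^{4k/n})$, whereas the variance of (1) does not tend to zero. For the Hessian, the best order available from $4n^2$ values tends to $8$.

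**An Estimator between Forward and Central Differences**

A lower limit on $\delta$ stands in for rounding errors, so we also add noise of size $\sigma$ and allow arbitrary sample points. For the gradient, all fractional gains then disappear, and only $\lfloor M/n\rfloor$ affects the exponent.

For the Hessian, some of the gains survive. Three new values on a line that narrowly misses the origin determine two linear functionals of the Hessian. This gives error $O(\sigma^{3/8})$ from about $3n^2/4$ values. Both the exponent and the constant $3/4$ are optimal.

**Table 1.** The optimal Hessian error for fixed $n$ as $\sigma\to0$, with $N=n(n+1)/2$ (Theorem 4).

| Budget | Optimal error |
|---|---|
| $N+n\le M<\frac32N$ | $\Theta(\sigma^{1/3})$ |
| $\frac34n^2+4n\le M<\frac85N$ | $\Theta(\sigma^{3/8})$ |
| $M<2N$ | $\Omega(\sigma^{\gamma})$ for some $\gamma<\frac12$ |
| $M=qN$ with $q=2,3,\dots$ | $\Theta(\sigma^{q/(q+2)})$ |

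Away from the ends of their ranges, the first two rows hold with the sharp dependence on $n$. The errors are $\sqrt n(\sqrt n\sigma)^{1/3}$ and $\sqrt n(\sqrt n\sigma)^{3/8}$, and they are attained with Stiefel sampling.

### Related Works

Estimators along random directions were studied by Flaxman et al. (2005), and orthogonal directions by Kozak et al. (2021) and Feng and Wang (2022). Berahas et al. (2022) compare gradient formulas under noise. Hare et al. (2023) analyze Hessian formulas of orders one and two on general sample sets. Davydov and Schaback (2018) optimize the weights for given nodes. Loginov et al. (2026) obtain dimension-free truncation errors for high-order central differences along a random frame. The even case of Theorem 2(b) is theirs, and Proposition 2 uses the Poincaré inequality in the same way.

The closest lower bounds are those of Lam et al. (2020) and Alabdulkareem and Honorio (2021) for gradient estimation, and of Loginov et al. (2026) for optimization. They describe the averaging of noise over a growing budget, and they change only by a constant factor when the budget is doubled. Here, doubling the budget changes the exponent. Wu et al. (2023) minimize the posterior variance of the gradient of a Gaussian process over a fixed number of points, and bound it from above by finite differences. We bound the same kind of quantity from below. We know of no earlier source for the fractional orders or for the thresholds in Table 1.

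Several tools are classical. The treatment of adaptivity by a Gaussian prior comes from information-based complexity (Traub et al., 1988). Counting nodes by the rank of a block moment matrix comes from realization theory (Ho and Kalman, 1966). Appendix A.3 adapts the potential-theoretic argument for Zolotarev problems (Gonchar, 1969).

## 2 Preliminaries

Let $n\ge3$. We estimate $\partial^mf(0)$, with $m=1$ for the gradient and $m=2$ for the Hessian, and $N$ is as above. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{sv}_k$ for the $k$-th largest singular value. For $p\ge2$, let $\mathcal F_p$ consist of the $C^p$ functions with $\|\partial^jf(x)\|\le1$ for all $x$ and all $0\le j\le p$. We put

$$\varepsilon=\sqrt n\,\sigma$$

and always assume $\varepsilon\le1$ and $\delta\le1$.

**Definition 1.** An estimator with budget $M$ is told $f(0)$. It then chooses at most $M$ points $x_i$, using earlier answers and its own randomness. It receives $f(x_i)+\sigma\xi_i$, with independent standard normal $\xi_i$, and outputs $\widehat D$. Its error is

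$$\sup_{f\in\mathcal F_p}\big(\mathbb E\|\widehat D-\partial^mf(0)\|_F^2\big)^{1/2}.$$

For $\sigma>0$, let $\mathcal R_m(M,\sigma)$ be the infimum of this error. Let $\mathcal R_m^{\rm ex}(M,\delta)$ be the infimum when $\sigma=0$ and the estimator has *granularity* $\delta$, meaning that the points $0,x_1,x_2,\dots$ are at mutual distance at least $\delta$.

Giving $f(0)$ away strengthens the lower bounds. In all constructions it can be replaced by one more evaluation.

The first proposition reduces lower bounds to linear formulas. Let $X$ be a list of at most $M$ points with $0<\|x_i\|<1/2$. Let $\Phi_j$ be the matrix with rows $x_i^{\otimes j}$, written in an orthonormal basis of the symmetric tensors. For a matrix $W$ with one column $w_i\in\mathbb R^N$ per point, define $\eta=\eta(X,W)\ge 0$ by

$$N\eta^2=\|W\Phi_m-I\|_F^2+\sum_{j>m}\|W\Phi_j\|_F^2+\varepsilon^2\|W\|_F^2. \tag{2}$$

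**Proposition 1.** There is $c_p>0$, depending only on $p$, such that

$$\mathcal R_m(M,\sigma)\ge c_p\sqrt{N/n}\,\inf_{X,W}\eta(X,W).$$

The same holds for $\mathcal R_m^{\rm ex}(M,\delta)$, with $\varepsilon=0$ and with $X$ restricted to distinct points of norm at least $\delta$.

The proof is in Appendix A.1.

The second proposition serves the upper bounds. A *formula* is a linear combination of values of $\phi:\mathbb R^d\to\mathbb R$, where $d\le3$, that approximates a given derivative of $\phi$ at $0$. It has *accuracy* $\alpha$ if the absolute values of its coefficients sum to at most $\alpha/\varepsilon$, and its error on exact values is at most

$$\alpha\max_{j<p}\sup_{\|z\|\le p}\|\partial^j\phi(z)\|.$$

**Proposition 2.** Let $f\in\mathcal F_p$ and let $V$ be uniform on $\mathrm{St}(n,d)$. Apply a formula of accuracy $\alpha$ to noisy values of $z\mapsto f(Vz)$. The resulting error has mean at most $\alpha$ in absolute value and variance at most $C_p\alpha^2/n$.

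The proof is in Appendix A.2.

If one formula is applied to many tuples of columns of a uniformly random orthogonal matrix, all the errors have the same mean. Suppose a reference formula for the same derivative has accuracy $O(\alpha)$ and mean error zero. Apply both formulas to one tuple, and subtract the discrepancy from every estimate. Each estimate is then unbiased, with mean squared error $O(\alpha^2/n)$. We call this step *calibration*.

## 3 Gradient Estimation

The lemmas of this section hold for both $m=1$ and $m=2$, and Section 4 uses them again.

### 3.1 Gradient Estimation from Exact Values

**Theorem 1.**

(a) For all $M$ and $p$, we have $\mathcal R_1^{\rm ex}(M,\delta)\ge c_p\,\delta^{M/n}$.

(b) If $M\ge n$ and $p\ge M+n+2$, then $\mathcal R_1^{\rm ex}(M,\delta)\le C_{n,M}\,\delta^{M/n}$ for all small $\delta$.

The lower bound comes from a determinant inequality.

**Lemma 1.** If the points of $X$ are distinct, then $\eta(X,W)\ge\big(\prod_i\|x_i\|\big)^{1/N}$.

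*Proof.* We may take $\varepsilon=0$. Let $R=\sum_{j\ge m}\Phi_j\Phi_j^\top$. This matrix is positive definite, because polynomials without terms of degree below $m$ interpolate any data at distinct nonzero points. The minimum of (2) over $W$ is $\operatorname{tr}\Sigma$, where $\Sigma=I-\Phi_m^\top R^{-1}\Phi_m\succeq0$.

The entries of $R$ are $\sum_{j\ge m}\langle x_i,x_{i'}\rangle^j$. Hence $R-\Phi_m\Phi_m^\top=G\circ R$, where $G$ is the Gram matrix of the points and $\circ$ is the entrywise product. The inequality of Oppenheim (1930) states that $\det(G\circ R)\ge\det R\,\prod_iG_{ii}$ for positive semidefinite $G$ and $R$. Therefore

$$\det\Sigma=\frac{\det(R-\Phi_m\Phi_m^\top)}{\det R}\ge\prod_i\|x_i\|^2.$$

Finally, $\operatorname{tr}\Sigma/N\ge(\det\Sigma)^{1/N}$. ∎

For the upper bound we sample $L$ points on a curve that passes through the origin $K$ times.

**Lemma 2.** Let $L>K\ge1$ be integers and let $p\ge L+K+2$. For all small $\tau>0$ there is a deterministic estimator with granularity at least $c\tau^K$ and error at most

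$$C\big(\tau^L+\sigma\tau^{1-(m+1)K}\big).$$

It uses $\lceil N/K\rceil L$ evaluations, plus $(\lceil L/K\rceil+2)n$ more if $m=2$. The constants depend only on $n,K,L$.

*Proof.* **The nodes.** Put

$$P(t)=\prod_{j=1}^K(t-j),\qquad Q(t)=\prod_{j=K+1}^L(t-j).$$

For small $\beta>0$, the equation $PQ=\beta$ has $L$ real roots $t_i$, and $t_i\to i$ as $\beta\to0$. For $i\le K$ we have $P(t_i)/\beta\to1/Q(i)$, and these limits are distinct. For $i>K$ we have $P(t_i)\to P(i)$, and these limits are distinct and positive. Fix $\beta$ so small that all $P(t_i)$ are distinct and nonzero.

Let $v(u)=(e^{2u},e^{4u},\dots,e^{2^nu})$. For each $b=1,\dots,\lceil N/K\rceil$, evaluate $f$ at

$$x_{b,i}=\tau^KP(t_i)\,v(b+\tau t_i),\qquad i=1,\dots,L.$$

If $m=2$, also evaluate $f$ at $j\tau^Ke_l$ for $1\le l\le n$ and $1\le j\le q:=\lceil L/K\rceil+2$. After division by $\tau^K$, all these points have distinct nonzero limits as $\tau\to0$. This gives the granularity.

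**One curve.** Let $\tilde f$ be $f$ minus its Taylor polynomial of degree $m-1$. For $m=1$ we know $\tilde f(x_{b,i})$ up to an error $\nu=\sigma$. For $m=2$, interpolation on the axes gives $\nabla f(0)$ up to $O(\tau^{Kq}+\sigma\tau^{-K})$. We then know $\tilde f(x_{b,i})$ up to $\nu=O(\sigma+\tau^{L+3K})$.

By Taylor's formula with integral remainder, $\tilde f(sv)=s^mH(s,v)$, where $H$ is $C^{p-m}$ and $H(0,v)=\partial^mf(0)[v,\dots,v]/m!$. Define

$$\psi(u)=H\Big(\prod_{j=1}^K(u-j\tau),\,v(b+u)\Big),\qquad \varphi(u)=H(0,v(u)).$$

Near $0$, the derivatives of $\psi$ up to order $L+K-1$ are bounded uniformly in $\tau$ and $f$. Moreover,

$$\psi(\tau t_i)=\frac{\tilde f(x_{b,i})}{(\tau^KP(t_i))^m},\qquad \psi(j\tau)=\varphi(b+j\tau)\quad(1\le j\le K).$$

Let $\Pi$ be the polynomial of degree less than $L$ that interpolates $\psi$ at the points $\tau t_i$. Since $\prod_i(t-t_i)=P(t)Q(t)-\beta$, Newton's remainder formula gives

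$$\varphi(b+j\tau)-\Pi(j\tau)=-\beta\tau^L\,\psi[\tau t_1,\dots,\tau t_L,j\tau]\qquad(1\le j\le K),$$

where brackets denote divided differences. The factor $-\beta\tau^L$ is the same for every $j$. We can therefore take further divided differences without losing powers of $\tau$. For $1\le k\le K$,

$$\varphi[b+\tau,\dots,b+k\tau]-\Pi[\tau,\dots,k\tau]=-\beta\tau^L\,\psi[\tau t_1,\dots,\tau t_L,\tau,\dots,k\tau]=O(\tau^L).$$

Errors $\nu$ in the values of $\tilde f$ change $\Pi[\tau,\dots,k\tau]$ by $O(\nu\tau^{-mK-k+1})$. So we know each number $\varphi[b+\tau,\dots,b+k\tau]$ with the error claimed in the lemma.

**All curves.** The function $\varphi$ is a combination of $N$ distinct real exponentials, whose coefficients are nonzero multiples of the entries of $\partial^mf(0)$. For $m=2$ this uses the fact that the sums $2^i+2^j$ with $i\le j$ are distinct. By Rolle's theorem, a nonzero combination has fewer than $N$ real zeros, counted with multiplicity.

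The linear map from $\partial^mf(0)$ to the numbers $\varphi^{(k-1)}(b)/(k-1)!$, over all $b$ and $k$, is therefore injective. Our divided differences converge to this map as $\tau\to0$. For small $\tau$ they have a uniformly bounded left inverse, and applying it gives the estimator. ∎

*Proof of Theorem 1.* Part (a) follows from Proposition 1 and Lemma 1. For (b), use forward differences if $M=n$. Otherwise use Lemma 2 with $K=n$, $L=M$ and $c\tau^K=\delta$. ∎

### 3.2 Gradient Estimation from Noisy Values

The formulas of Lemma 2 amplify noise strongly. The next theorem shows that, for the gradient, no better choice of points preserves their gain.

**Theorem 2.** Let $q\ge1$ be an integer.

(a) If $0<\Delta<1$ and $M\le(q+1-\Delta)n$, then $\mathcal R_1(M,\sigma)\ge c\,\varepsilon^{q/(q+1)}$, where $c>0$ depends only on $p,q,\Delta$.

(b) If $p\ge q+2$ and $M\ge qn+1$, then $\mathcal R_1(M,\sigma)\le C_q\,\varepsilon^{q/(q+1)}$. The budget $qn$ suffices if $q$ is even, or if the constant may depend on $n$.

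For fixed $n$ and $M\ge n$, and for large $p$, the optimal error is thus $\Theta(\sigma^{q/(q+1)})$ with $q=\lfloor M/n\rfloor$.

To prove (a), we first replace each sample point by a single complex number.

**Lemma 3.** Let $J\ge m$ be an integer, $M\le JN$, $0<\Delta<1$, $\varepsilon>0$ and $\eta=\eta(X,W)$. There are $N'\ge(1-\Delta)N$, an invertible complex diagonal matrix $S$ of size at most $M$, and matrices $A,B$ such that the $N'\times N'$ matrices $T_j=BS^jA$ satisfy

$$\|A\|\,\|B\|\le C\eta/\varepsilon,\qquad \|T_m-I\|\le C\eta,\qquad \|T_j\|\le C\eta\quad(m<j\le J).$$

Here $C$ depends only on $J$ and $\Delta$.

*Proof.* Let $\zeta$ be a standard complex Gaussian vector. Put $s_i=\zeta^\top x_i$ and $S=\operatorname{diag}(s_i)$, which is almost surely invertible. Put $A_0=S^{-m}\Phi_m$. Wick's formula gives $\mathbb E[s_i^j\bar s_{i'}^{\,j}]=j!\langle x_i,x_{i'}\rangle^j$, and hence

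$$\mathbb E\|WS^{m+j}A_0\|_F^2=j!\,\|W\Phi_{m+j}\|_F^2.$$

Stack the matrices $WS^mA_0-I$ and $WS^jA_0$, for $m<j\le J$, into one matrix $Z$ with $N$ columns. By (2), $\mathbb E\|Z\|_F^2\le J!\,\eta^2N$.

Let $\lambda^2=\Delta/(3+3J)$. Call $i$ *bad* if $|s_i|<\lambda\|x_i\|$, an event of probability at most $\lambda^2$. By Markov's inequality, we can fix $\zeta$ so that at most $3\lambda^2JN$ indices are bad and $\|Z\|_F^2\le3J!\,\eta^2N$. Let $A_1$ be $A_0$ with its bad rows set to zero. Then $\|A_1\|_F^2\le\lambda^{-4}JN$. Also, (2) gives $\|W^\top\|_F^2\le(\eta/\varepsilon)^2N$.

A matrix with $N$ columns and squared Frobenius norm at most $a^2N$ has norm at most $a/\lambda$ on a subspace of codimension at most $\lambda^2N$. Take such subspaces for $Z$, $A_1$ and $W^\top$, and intersect them with the kernels of the bad rows of $A_0$. The intersection has codimension at most $\Delta N$. Let the columns of $U$ be an orthonormal basis of it. Then $A=A_0U=A_1U$ and $B=U^*W$ have the required properties. ∎

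**Lemma 4.** Let $S$ be an invertible diagonal matrix of size at most $M$, and let $T_j=BS^jA$. If $(q+1)k>M$, then for every $r>0$,

$$\mathrm{sv}_k(T_1)\le(2q+1)\,r\,\|A\|\,\|B\|+\sum_{j=2}^{q+1}r^{1-j}\|T_j\|.$$

*Proof.* Let $P_r$ be the projection onto the coordinates with $|S_{ii}|>r$, and put $\widehat T_j=B(S/r)^jP_rA$ for $j\in\mathbb Z$. Then

$$\|\widehat T_j\|\le\|A\|\,\|B\|\quad(j\le0),\qquad \|\widehat T_j-r^{-j}T_j\|\le\|A\|\,\|B\|\quad(j\ge1).$$

The block matrix $\mathbf T=(\widehat T_{1+b-a})_{0\le a,b\le q}$ is the product of the block column $(B(S/r)^{-a})_a$ and the block row $((S/r)^{1+b}P_rA)_b$. So its rank is at most $M$.

Let $\mathbf D$ be block diagonal with $q+1$ blocks $T_1/r$. It has more than $M$ singular values of size at least $\mathrm{sv}_k(T_1)/r$. Hence $\mathrm{sv}_k(T_1)/r\le\|\mathbf T-\mathbf D\|$. Bounding this norm by the sum of the norms of the $2q+1$ block diagonals proves the lemma. ∎

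*Proof of Theorem 2.* (a) Fix $X$ and $W$. Apply Lemma 3 with $J=q+1$ and with $\Delta/(2q+2)$ in place of $\Delta$, so that $(q+1)N'>M$. Lemma 4 with $k=N'$ and $r=\varepsilon^{1/(q+1)}$ gives

$$1-C\eta\le\mathrm{sv}_{N'}(T_1)\le C\eta\,r^{-q}.$$

Thus $\eta\ge cr^q$, and Proposition 1 finishes the proof.

(b) We may take $p=q+2$. Let $\delta=\varepsilon^{1/(q+1)}$. Differentiate at $0$ the polynomial that interpolates at the nodes $j\delta$, where $-\lfloor q/2\rfloor\le j\le\lceil q/2\rceil$. This formula has accuracy $O(\delta^q)$. Apply it along each column of a uniformly random orthogonal matrix.

For even $q$, the truncation error is odd in the direction, so it has mean zero. For odd $q$, calibrate against the average of the formula and its mirror image. That average has an odd truncation error and needs one more node. By Proposition 2, each of the $n$ components then has mean squared error $O(\delta^{2q}/n)$. Omitting the calibration costs at most a factor $O(\sqrt n)$. ∎

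For $q=2$, the estimator in this proof is (1) with $k=n$.

## 4 Hessian Estimation

In this section $N=n(n+1)/2$.

### 4.1 Hessian Estimation from Exact Values

**Theorem 3.**

(a) For all $M$ and $p$, we have $\mathcal R_2^{\rm ex}(M,\delta)\ge c_p\sqrt n\,\delta^{M/N}$.

(b) Let $L>N$ be an integer. If $M\ge L+(\lceil L/N\rceil+2)n$ and $p\ge L+N+2$, then $\mathcal R_2^{\rm ex}(M,\delta)\le C_{n,L}\,\delta^{L/N}$ for all small $\delta$.

*Proof.* Part (a) follows from Proposition 1 and Lemma 1. Part (b) is Lemma 2 with $K=N$. ∎

If $n\to\infty$ and $M/N$ tends to a limit greater than $1$, the optimal order tends to the same limit.

### 4.2 Hessian Estimation from Noisy Values

**Theorem 4.**

(a) Let $q\ge2$ be an integer and let $0<\Delta<1$. If $M\le\big(\frac{2q+2}{q+2}-\Delta\big)N$, then

$$\mathcal R_2(M,\sigma)\ge c\,\sqrt n\;\varepsilon^{q/(2q+2)},$$

where $c>0$ depends only on $p,q,\Delta$.

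(b) If $p\ge5$, then, with an absolute constant $C$,

$$\mathcal R_2(M,\sigma)\le C\sqrt n\cdot\begin{cases}\varepsilon^{1/3}&\text{if }M\ge N+n+4,\\ \varepsilon^{3/8}&\text{if }M\ge\frac34n^2+4n+8,\\ \varepsilon^{1/2}&\text{if }M\ge2N+4.\end{cases}$$

The additive constants $4,8,4$ can be dropped if $C$ may depend on $n$.

(c) For fixed $n,M,p$, we have $\mathcal R_2(M,\sigma)=\Omega(\sigma^{M/(M+2N)})$ as $\sigma\to0$. This order is attained when $M=qN$ for an integer $q\ge2$ and $p\ge q+2$.

In (a), the case $q=2$ gives the exponent $1/3$ below $3N/2$, and $q=3$ gives $3/8$ below $8N/5$. Every $M<2N$ is covered by some $q$. Together with (b) and (c), this proves Table 1.

The idea of (a) is that a budget below $2N$ forces $2N-M$ components of the Hessian to be measured in the manner of first derivatives. Lemma 4 then applies to those components.

*Proof of Theorem 4(a).* Fix $X$ and $W$. Apply Lemma 3 with $J=q+1$ and with $\Delta/4$ in place of $\Delta$. Then $M<\frac{2q+2}{q+2}N'$. Equivalently, $k:=2N'-M$ satisfies $(q+1)k>M$. We may assume $\|T_2-I\|\le1/2$, since otherwise $\eta$ is bounded below by a constant.

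The matrix

$$\begin{pmatrix}T_2&T_3\\T_1&T_2\end{pmatrix}=\begin{pmatrix}BS\\B\end{pmatrix}\begin{pmatrix}SA&S^2A\end{pmatrix}$$

has rank at most $M$, so its kernel has dimension at least $k$. For $(a,b)$ in this kernel, the two block rows give

$$\|a\|\le2\|T_3b\|\le C\eta\|b\|,\qquad \|T_1a\|=\|T_2b\|\ge\|b\|/2.$$

The second inequality shows that $(a,b)\mapsto a$ is injective on the kernel. So $\|T_1a\|\ge c\|a\|/\eta$ on a subspace of dimension $k$, which means $\mathrm{sv}_k(T_1)\ge c/\eta$.

Now Lemma 4, with $r=\varepsilon^{1/(q+1)}$ and $\|T_2\|\le2$, gives

$$c/\eta\le C\big(\eta\,r^{-q}+r^{-1}\big).$$

Hence $\eta\ge c'r^{q/2}$ or $\eta\ge c'r$. Since $q\ge2$ and $r\le1$, the first inequality holds in both cases. Proposition 1 finishes the proof. ∎

The exponent $3/8$ is attained as follows. For a function $\phi$, a base point $y$ and a direction $u$, write $g(t)=\phi(y+tu)$ and set

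$$D_1(y,u)=\frac{-2g(-\delta)-3g(0)+6g(\delta)-g(2\delta)}{6\delta},\qquad D_2(y,u)=\frac{g(-\delta)-2g(0)+g(\delta)}{\delta^2}.$$

Both formulas are exact on cubics. So $D_1=g'(0)+O(\delta^3)$ and $D_2=g''(0)+O(\delta^2)$.

> **Algorithm 1** (Differences on offset lines)
>
> 1. Draw $V$ uniformly from $\mathrm{St}(n,n)$. Let $\phi(z)=f(Vz)$, $\delta=\varepsilon^{1/4}$ and $h=\varepsilon^{3/8}$.
> 2. Name the coordinates $1,\dots,\lceil n/2\rceil$ and $1',\dots,\lfloor n/2\rfloor'$. For every coordinate $\ell$, set $\hat a_{\ell\ell}=D_2(0,e_\ell)$.
> 3. For each pair $(i,j')$, let $\ell=j$ if $i>j$, let $\ell=i'$ if $i<j$, and let $\ell$ be any third coordinate if $i=j$. Compute
> $$\hat a_{ij'}=\tfrac12\big(D_2(he_\ell,e_i+e_{j'})-D_2(0,e_i)-D_2(0,e_{j'})\big),$$
> $$\hat b_{ij'}=\tfrac1h\big(D_1(he_\ell,e_i+e_{j'})-D_1(0,e_i)-D_1(0,e_{j'})\big).$$
> 4. Calibrate each of the two families in step 3.
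> 5. For $i>j$, set $\hat a_{ij}=\hat b_{ij'}-\hat a_{jj'}$. For $i<j$, set $\hat a_{i'j'}=\hat b_{ij'}-\hat a_{ii'}$.
> 6. Output $V\hat aV^\top$, where $\hat a$ is the symmetric matrix with these entries.

*Proof of Theorem 4(b).* We may take $p=5$. Let $a=\nabla^2\phi(0)$. On exact values, Taylor's theorem shows that step 3 returns

$$\hat a_{ij'}=a_{ij'}+O(h+\delta^2),\qquad \hat b_{ij'}=a_{i\ell}+a_{j'\ell}+O(h+\delta^3/h).$$

The coefficients of both formulas are $O(1/(h\delta))=O(\varepsilon^{3/8}/\varepsilon)$. So both are formulas in three variables with accuracy $O(\varepsilon^{3/8})$.

For calibration, use the four-point difference on which Feng and Wang's Hessian estimator is built:

$$\frac{\phi(\delta u+\delta w)-\phi(\delta u-\delta w)-\phi(-\delta u+\delta w)+\phi(-\delta u-\delta w)}{4\delta^2}=u^\top aw+O(\delta^2).$$

Take $(u,w)=(e_i,e_{j'})$ for the first family and $(u,w)=(e_i+e_{j'},e_\ell)$ for the second. The truncation error changes sign when the column $Vw$ does, so it has mean zero.

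Steps 3 and 5 cover every off-diagonal entry. By Proposition 2, each of these entries has mean squared error $O(\varepsilon^{3/4}/n)$, and each diagonal entry has mean squared error $O(\varepsilon^{3/4})$. The total is $O(n\varepsilon^{3/4})$, as claimed.

The algorithm evaluates $\phi$ at the $n$ points $he_\ell$, at $3n$ further points on the axes, and at three new points for each of the $\lfloor n^2/4\rfloor$ pairs. Calibration takes $8$ more values.

The other two bounds follow in the same way from classical formulas, with $4$ values for calibrating the off-diagonal entries.

- The forward differences $\delta^{-2}(\phi(\delta e_i+\delta e_j)-\phi(\delta e_i)-\phi(\delta e_j)+\phi(0))$, for $i\le j$, use $N+n$ values. With $\delta=\varepsilon^{1/3}$ they have accuracy $O(\varepsilon^{1/3})$.
- The central differences $D_2(0,e_i)$ and $\frac12(D_2(0,e_i+e_j)-D_2(0,e_i)-D_2(0,e_j))$, for $i<j$, use $2N$ values. With $\delta=\varepsilon^{1/4}$ they have accuracy $O(\varepsilon^{1/2})$.

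In all three cases, omitting the calibration costs at most a factor $O(\sqrt n)$. ∎

Part (c) is proved in Appendix A.3.

**Remark 1.** There are further gains below $2N$. For $K\ge2$, take $L=2K-1$ and $\tau=\sigma^{1/(5K-2)}$ in Lemma 2. Then $(2-1/K)N+O_K(n)$ values give error $O(\sigma^{(2K-1)/(5K-2)})$. These exponents are $3/8,\,5/13,\,7/18,\dots$. So the range in which $3/8$ is optimal ends between $8N/5$ and $5N/3+O(n)$.

## 5 Discussions and Conclusion

### 5.1 Implications for Stiefel Estimators

For the gradient, Feng and Wang's estimator at $k=n$ cannot be improved except by constants. For $p\ge4$ and a tuned $\delta$, its error is within a factor depending only on $p$ of the best possible with $2.9n$ values. With $2n-1$ values, no estimator has a better noise exponent than forward differences.

For the Hessian there is more room. The second-order accuracy of their estimator corresponds to error $\sigma^{1/2}$ under noise. Exactly $n^2+n$ values are necessary and sufficient for that order. With their budget of $4n^2$ values and $n\ge7$, the optimal exponent for large $p$ lies between $7/9$ and $4/5$.

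### 5.2 Conclusion

We have determined the optimal order of the gradient error for every budget $M\ge n$, with and without noise. For the Hessian we have determined the noise-free order asymptotically in $n$, and the noise exponent on its first two steps and at the budgets $2N,3N,\dots$.

The noise exponent of the Hessian remains open at the other budgets from $8N/5$ on, and in windows of width $O(n)$ at $N$ and $3N/2$. The constants in Lemma 2 depend on $n$ and were not optimized, so those formulas are not proposed for computation. Algorithm 1 has absolute constants, but we have not tested it numerically.

## A Proofs

### A.1 Proof of Proposition 1

**The prior.** Let $G_j$ be independent tensors of order $j$ with independent standard normal entries. For $\|x\|<1$, put

$$F(x)=\sum_{j\ge m}\langle G_j,x^{\otimes j}\rangle.$$

For unit vectors we have $\|u_1\otimes\dots\otimes u_j-u_1'\otimes\dots\otimes u_j'\|_F^2\le\sum_i\|u_i-u_i'\|^2$. The Sudakov–Fernique inequality therefore gives $\mathbb E\|G_j\|\le j\sqrt n$. Hence

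$$\mathbb E\sup_{\|x\|\le1/2}\|\partial^lF(x)\|\le\sqrt n\sum_jj^{l+1}2^{l-j}\le C_l\sqrt n.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/5,\infty)$. By the chain rule, the derivatives of $\chi(\|x\|^2)$ have norms bounded independently of $n$. By Markov's inequality there is $b\ge1$, depending only on $p$, such that

$$f(x)=\frac{\chi(\|x\|^2)F(x)}{b\sqrt n}$$

lies in $\mathcal F_p$ with probability at least $9/10$. We have $f(0)=0$ and $\partial^mf(0)=m!\,g/(b\sqrt n)$, where $g$ is the symmetric part of $G_m$. This $g$ is a standard Gaussian vector in dimension $N$.

**The posterior.** Queries at $0$ or of norm at least $1/2$ carry no information. At any other point, let the estimator see $y_i=F(x_i)+\varepsilon\xi_i$. It can simulate the original answer by rescaling $y_i$ and adding independent noise, so this change can only help it.

Condition on the estimator's own randomness. Each query is then determined by earlier answers. By successive Gaussian conditioning, the law of $g$ given the transcript is the same as if the queried list $X$ had been fixed in advance. It is Gaussian, and the trace of its covariance is the least mean squared error of a linear estimate $Wy$ for that fixed list. By (2), this equals $\min_WN\eta(X,W)^2$. It is at least $N\eta_*^2$, where $\eta_*$ is the infimum in the statement.

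**Conclusion.** Let $\hat g$ be the output, rescaled to estimate $g$. Every Gaussian vector $Y$, centered or not, satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. The Paley–Zygmund inequality, applied conditionally to $Y=g-\hat g$, gives

$$\mathbb P\big(\|g-\hat g\|^2\ge N\eta_*^2/4\big)\ge3/16.$$

With probability at least $3/16-1/10>1/12$, this event occurs and $f\in\mathcal F_p$. The worst-case mean squared error over $\mathcal F_p$ is therefore at least $N\eta_*^2/(48b^2n)$. ∎

### A.2 Proof of Proposition 2

The noise contributes mean zero and standard deviation at most $\sigma\alpha/\varepsilon=\alpha/\sqrt n$. Let $r(V)$ be the error on exact values, so that $|r(V)|\le\alpha$. This settles the mean, and also the variance when $n=3$.

For $j<p$ and $\|z\|\le p$,

$$\|\partial^j(f\circ V)(z)-\partial^j(f\circ V')(z)\|\le(\|z\|+j)\|V-V'\|\le2p\|V-V'\|_F.$$

The error is linear in the function, so $r$ is $2p\alpha$-Lipschitz. For $n>3$, the matrix $V$ is distributed as the first $d$ columns of a Haar matrix in $SO(n)$. A function on $SO(n)$ that is $1$-Lipschitz in the Frobenius norm has variance at most $C/n$, with $C$ absolute (Meckes, 2019, Chapter 5). This gives the variance bound. ∎

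### A.3 Proof of Theorem 4(c)

**Attainment.** Choose distinct nonzero reals $t_1,\dots,t_q$ with $\sum_i1/t_i=0$. Then $\omega(t)=t\prod_i(t-t_i)$ has $\omega''(0)=0$. So interpolation at $0,\delta t_1,\dots,\delta t_q$ gives the second derivative at $0$ exactly for polynomials of degree $q+1$. This extra order is known; see Sadiq and Viswanath (2014). Apply the formula on the $N$ lines with directions $e_i$ and $e_i+e_j$, $i<j$. The error is $O(\delta^q+\sigma\delta^{-2})$, and we take $\delta=\sigma^{1/(q+2)}$.

**Setup for the lower bound.** Constants may now depend on $n$ and $M$. Fix $X$ and $W$, and let $\theta=\max\{\sqrt N\eta(X,W),\varepsilon\}$. A random choice gives a unit vector $u$ for which the numbers $s_i=\langle u,x_i\rangle$ satisfy $|s_i|\ge c\|x_i\|$ for all $i$.

Let $B_i=w_i(x_i^{\otimes2})^\top$, an $N\times N$ matrix of rank at most one. Contraction with $u$ does not increase the Frobenius norm. So (2) gives

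$$\Big\|\sum_iB_i-I\Big\|\le\theta,\qquad \Big\|\sum_is_i^jB_i\Big\|\le\theta\quad(j\ge1),\qquad \|B_i\|\le(s_i/\rho)^2,$$

where $\rho=c\sqrt{\varepsilon/\theta}\le1$. Define

$$Y(z)=I-\sum_i\frac{B_i}{1-s_iz},\qquad T=\sum_i\frac{B_i}{s_i}.$$

Expanding in powers of $z$ shows that $\|Y(z)\|\le2\theta$ on $|z|=1/2$.

Call $r>0$ *clear* if no $|s_i|$ lies in $(r/2,2r)$. Every interval $[r_0,4^Mr_0]$ contains a clear number. If $r$ is clear and $|z|=1/r$, then $|1-s_iz|\ge|s_iz|/2$ for all $i$. Hence

$$\Big\|Y(z)-I-\frac Tz\Big\|=\Big\|\sum_i\frac{B_i}{s_iz(1-s_iz)}\Big\|\le2M\frac{r^2}{\rho^2}. \tag{3}$$

Finally, let $d_i=\log(1/|s_i|)>0$ and $\mu(x)=\sum_{i:\,d_i\le x}d_i$. The function $\mu$ is nondecreasing, vanishes for $x\le0$, and satisfies

$$\int_0^\infty\mu(x)\,x^{-2}\,dx\le M. \tag{4}$$

**Claim.** Let $r\le1$ be clear, and let $U,V$ be real matrices with $k$ orthonormal columns. Suppose that on $|z|=1/r$,

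$$\det\big(U^\top Y(z)V\big)=\kappa z^{-w}\det(I+Z(z)),$$

where $\kappa\ge1$, $w\ge0$ is an integer, and $Z$ is continuous with $\|Z\|\le1/2$. Then

$$\mu(\log(1/r))\ge k\log(1/\theta)-C.$$

*Proof.* Let $\ell$ be the number of indices with $|s_i|>r$, and put

$$h(z)=\det\big(U^\top Y(z)V\big)\prod_{|s_i|>r}(1-s_iz).$$

Each $B_i$ has rank at most one, so the determinant is affine in each quantity $1/(1-s_iz)$. Therefore $h$ is holomorphic on $|z|\le1/r$. On the boundary circle, $\det(I+Z)$ has winding number zero. So $h$ has $\ell-w$ zeros inside.

On that circle $|h|\ge c\,r^{w-\ell}\prod_{|s_i|>r}|s_i|$, while on $|z|=1/2$ we have $|h|\le C\theta^k$. By Jensen's formula, the mean of $\log|h|$ on the outer circle exceeds its mean on the inner circle by at most $(\ell-w)\log(2/r)$. The powers of $r$ cancel, leaving $\prod_{|s_i|>r}|s_i|\le C\theta^k$. This proves the claim.

**Two applications.** Let $c_0=4^{-M}/(4M+2)$, and let $t\ge1/c_0$. Let $k$ be the number of singular values of $T$ that exceed $t/\rho$.

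First take a clear $r\in[c_0\rho/t,\,4^Mc_0\rho/t]$. Let $U=V$ consist of the right singular vectors for the other $N-k$ singular values. By (3), $U^\top YV=I+Z$ with

$$\|Z\|\le rt/\rho+2Mr^2/\rho^2\le1/2.$$

The claim and the monotonicity of $\mu$ give

$$\mu\Big(\log\frac{t}{c_0\rho}\Big)\ge(N-k)\log(1/\theta)-C. \tag{5}$$

Next suppose $k\ge1$, and take a clear $r\in[c_0\rho t,\,4^Mc_0\rho t]$. Then $r\ge\rho$. Also $r\le1$, because $t/\rho<\|T\|\le M/\rho^2$. Let $U,V$ consist of the top $k$ left and right singular vectors. Then $\Lambda=U^\top TV$ is diagonal, with entries above $t/\rho\ge1$. By (3), $U^\top YV=(\Lambda/z)(I+Z)$ with

$$\|Z\|\le\frac{\rho}{tr}\Big(1+2M\frac{r^2}{\rho^2}\Big)\le(2M+1)\frac{r}{t\rho}\le\frac12.$$

The claim gives

$$\mu\Big(\log\frac{1}{c_0\rho t}\Big)\ge k\log(1/\theta)-C. \tag{6}$$

This inequality is trivial when $k=0$.

**Conclusion.** Put $a=\log(1/(c_0\rho))$ and $y_0=\log(1/c_0)$. Adding (5) and (6) with $t=e^y$ eliminates $k$:

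$$\mu(a+y)+\mu(a-y)\ge N\log(1/\theta)-C\qquad(y\ge y_0).$$

For $0<y<a$ we have $(a-y)^{-2}\ge(a+y)^{-2}$. So (4) implies

$$M\ge\int_{y_0}^\infty\frac{\mu(a+y)+\mu(a-y)}{(a+y)^2}\,dy\ge\frac{N\log(1/\theta)-C}{a+y_0}.$$

Thus $\theta^N\ge c\rho^M$. By the definition of $\rho$, this means $\theta\ge c\,\varepsilon^{M/(M+2N)}$. For small $\varepsilon$ the right side exceeds $\varepsilon$, so $\theta=\sqrt N\eta(X,W)$. Proposition 1 finishes the proof. ∎
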